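# Preconditioned Sampling with Sparsification: Sparse recovery under the null space property in near-linear time per signal

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a randomized algorithm that recovers $x^*$ from $y=\Phi x^*$ whenever $\ell_1$-minimization recovers it with a known *margin* $\gamma>0$. Here $\Phi$ is any $m\times n$ matrix of rank $m$. No restricted isometry property, normalization or condition number is assumed. The algorithm, called `PreSS`, first spends $\tilde O(mn+m^\omega)$ arithmetic operations on $\Phi$ alone, where $\omega$ is the exponent of matrix multiplication. It then computes each signal to $L$ bits in

$$\tilde O(mnL/\gamma^2)$$

operations. The time per signal is therefore near-linear under the null space property with any fixed constant below one, which is the condition that characterizes stable $\ell_1$-recovery. Under the robust null space property, `PreSS` also matches the standard error bound of $\ell_1$-minimization for noisy measurements, up to a constant factor.

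With no recovery assumption, the same method gives $(1+\epsilon)$-approximations for basis pursuit and $\ell_\infty$-regression in total time $\tilde O(mn/\epsilon^2+m^\omega)$.

## 1. Introduction

In compressed sensing and sparse regression one observes

$$y=\Phi x^* \tag{1}$$

for a known matrix $\Phi\in\Re^{m\times n}$ and an unknown vector $x^*$ with at most $s$ non-zero entries. Finding the sparsest solution of (1) is NP-hard (Natarajan, 1995). The standard substitute is *basis pursuit* (Chen et al., 2001):

$$\min\|x\|_1\quad\text{subject to}\quad\Phi x=y. \tag{2}$$

Garg and Khandekar (2009) drew attention to a gap between the conditions under which $x^*$ can be found in polynomial time, by solving (2), and those under which it can be found in *near-linear time*, meaning $mn$ times logarithmic factors. Their algorithm `GraDeS` runs in near-linear time if $\Phi$ has the restricted isometry property (RIP) with $\delta_{2s}<1/3$. They observed in experiments that it succeeded on instances solved by the Lasso, and asked for conditions more general than RIP that allow efficient recovery.

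**The null space property and its implications.** The success of (2) depends on $\Phi$ only through its kernel. The matrix has the *null space property* (NSP) of order $s$ with constant $\rho<1$ if

$$\|v_S\|_1\le\rho\|v_{S^c}\|_1\qquad\text{for all }v\in\ker\Phi,\ |S|\le s. \tag{3}$$

This condition characterizes stable recovery of all $s$-sparse vectors by (2) (Foucart & Rauhut, 2013, Chapter 4). It follows from $\delta_{2s}<1/\sqrt2$ (Cai & Zhang, 2014), but it is much weaker than RIP. It holds for suitable expander matrices and heavy-tailed random matrices. It also survives any invertible mixing of the measurements and the addition of arbitrary further measurements.

**Approaches to fast recovery.** Table 1 lists the closest earlier work. Iterative methods have cheap iterations, but their guarantees need more than (3). Kelner et al. (2023) obtain near-linear time when a subset of the rows satisfies RIP. Restarted first-order methods work under null space conditions, with an iteration count proportional to a condition number of the problem.

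Linear programming needs no such assumption. Its running time is roughly that of $n\times n$ matrix multiplication (Cohen, Lee & Song, 2019), or $\tilde O(mn+m^{2.5})$ (van den Brand et al., 2021). The latter is near-linear only for $n\gtrsim m^{3/2}$, and the whole cost is paid again for each signal.

*Table 1.* Costs for dense $\Phi$. Logarithmic factors, including the number of bits of precision, are omitted.

| Algorithm | Once per matrix | Per signal | Recovery condition |
|---|---|---|---|
| `GraDeS` (Garg & Khandekar, 2009) | – | $mn$ | fixed $\delta_{2s}<1/3$ |
| Kelner et al. (2023) | – | $mn$ | RIP on a subset of rows |
| Restarts (Roulet et al., 2020; Colbrook, 2022) | – | $mn\,\times$ condition number | sharpness or robust NSP |
| Interior point (van den Brand et al., 2021) | – | $mn+m^{2.5}$ | (2) succeeds |
| `PreSS` (this paper) | $mn+m^\omega$ | $mn/\gamma^2$ | (2) succeeds with margin $\gamma$ |

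**Our results and techniques.** We show that, after a one-time computation on $\Phi$, near-linear time suffices whenever (2) succeeds with a fixed margin. The guarantee holds signal by signal and loses nothing in the sparsity level. The one-time cost is itself near-linear when $n\ge m^{\omega-1}$. To our knowledge, neither bound was known under (3).

Some such one-time cost is to be expected. If $\Phi$ is square and invertible, every $x^*$ has margin 1, so the problem includes solving a general linear system.

We also obtain $(1+\epsilon)$-approximate $\ell_\infty$-regression with $n$ observations and $d$ variables in time $\tilde O(nd/\epsilon^2+d^\omega)$. For fixed $\epsilon$ this improves the $\tilde O(nd+d^{2.5})$ of linear programming. It also improves the bound $\tilde O(n^{2+1/22.5}\,\mathrm{poly}(1/\epsilon))$ that Adil et al. (2025) prove for the case $\omega=2+o(1)$.

The starting point is a change of coordinates $B$ that puts the symmetric convex hull of the columns of $\Phi$ approximately in John position. The columns of $A=B\Phi$ then have length at most one, and a residual of length $r$ can be removed at an $\ell_1$-cost of $O(\sqrt m\,r)$. It therefore suffices to solve the equations to accuracy about $1/\sqrt m$. Sampling methods for matrix games (Grigoriadis & Khachiyan, 1995; Clarkson et al., 2012) reach this accuracy in $\tilde O(m)$ iterations, each of which reads one row and one column of $A$.

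The difficulty is that $A$ is not available. Forming it takes $nm^{\omega-1}$ operations. One column costs $m^2$ operations and one row costs $mn$. Our iterations instead read one column of $\Phi$ and one row of $B$. This is possible because the residual is updated linearly, without any projection. We show that it stays bounded nevertheless, since a large residual would yield a solution better than the optimum (Lemma 2.7).

Several ingredients are borrowed:

- The John weights are computed as in Cohen, Cousins, Lee and Yang (2019).
- The potential argument uses the drift-plus-penalty method (Neely, 2010).
- The sketches of Section 3.2 follow van den Brand et al. (2020) and, most closely, Carmon et al. (2024), who combine them with rejection sampling for explicitly given matrix games.
- Restarting under a sharpness condition is standard (Roulet et al., 2020).

## 2. Algorithm `PreSS` and its properties

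Throughout, $\Phi$ has rank $m$ and columns $\phi_1,\dots,\phi_n$, which we may assume are non-zero. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_j$ for the $j$-th standard basis vector. The operator $H_k$ keeps the $k$ entries of largest magnitude, and $\sigma_k(x)=\|x-H_k(x)\|_1$.

Time is counted in exact operations on real numbers, including square roots, exponentials and uniform random draws. We fix any $\omega>2$ such that $m\times m$ matrices can be multiplied in time $O(m^\omega)$. The notation $\tilde O$ hides powers of $\log n$, $\log L$, $\log(1/\gamma)$ and $\log(1/\epsilon)$. "With high probability" means with probability $1-n^{-c}$, for any prescribed constant $c$.

**Definition 2.1** *A vector $x^*$ has margin $\gamma\in(0,1]$ if $\|x^*+v\|_1\ge\|x^*\|_1+\gamma\|v\|_1$ for all $v\in\ker\Phi$.*

Since the $\ell_1$ norm is convex and piecewise linear, $x^*$ has a positive margin exactly when it is the unique solution of (2). The columns on its support are then independent, so $x^*$ is $m$-sparse.

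**Noiseless recovery.** The main result is the following.

**Theorem 2.1** *Any $\Phi$ of rank $m$ can be preprocessed in time $\tilde O(mn+m^\omega)$ so that the following holds. Given $\gamma$, $L$ and $y=\Phi x^*$, where $x^*$ has margin $\gamma$, Algorithm 1 with $\lambda=\infty$ runs in time $\tilde O(mnL/\gamma^2)$ and with high probability returns $x$ with*

$$\|x-x^*\|_1\le2^{-L}\|x^*\|_1.$$

Under (3), every $s$-sparse vector has margin $(1-\rho)/(1+\rho)$, as (14) below shows. This gives a corollary.

**Corollary 2.2** *Suppose $\Phi$ satisfies (3) with a known constant $\rho<1$. After the preprocessing, any $s$-sparse vector is recovered to $L$ bits, with high probability, in time $\tilde O(mnL/(1-\rho)^2)$.*

**Recovery with noise.** The *robust* NSP with constants $\rho<1$ and $D>0$ requires

$$\|v_S\|_1\le\rho\|v_{S^c}\|_1+D\|\Phi v\|\qquad\text{for all }v\in\Re^n,\ |S|\le s. \tag{4}$$

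**Theorem 2.3** *Suppose $\Phi$ has rank $m$ and satisfies (4) with $s\le m$ and known constants $\rho,D$. Let $y=\Phi x^*+e$ for arbitrary $x^*$ and $e$. After preprocessing in time $\tilde O(mn+m^\omega)$, Algorithm 1 with $\gamma=(1-\rho)/(1+\rho)$ and $\lambda=2D$ runs in time $\tilde O(mnL/(1-\rho)^2)$. With high probability its output satisfies*

$$\|x-x^*\|_1\le2^{-L}\|x^*\|_1+\frac{C}{1-\rho}\big(\sigma_s(x^*)+D\|e\|\big),$$

*where $C$ is an absolute constant.*

The running time does not depend on $D$, and the algorithm needs neither $s$ nor $\|e\|$.

**Arbitrary instances.** Without a margin, we obtain an approximate solution of (2) and a certificate.

**Theorem 2.4** *Let $\Phi$ be preprocessed as in Theorem 2.1. For any $y\ne0$ and $\epsilon\in(0,1]$, one can compute in time $\tilde O(mn/\epsilon^2)$ vectors $x,z$ that with high probability satisfy*

$$\Phi x=y,\qquad\|\Phi^\top z\|_\infty\le1,\qquad\|x\|_1\le(1+\epsilon)\langle y,z\rangle.$$

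**Corollary 2.5** *Let $[X\ g]\in\Re^{n\times(d+1)}$ have full column rank. A vector $\xi$ that minimizes $\|X\xi-g\|_\infty$ within a factor $1+\epsilon$ can be found with high probability in total time $\tilde O(nd/\epsilon^2+d^\omega)$.*

**The preconditioner.** For $\lambda\in(0,\infty]$, our potential is

$$F(x)=\|x\|_1+\lambda\|y-\Phi x\|,$$

with the convention $\infty\cdot0=0$. For weights $w\in\Re^n_{\ge0}$, put

$$W=\mathrm{diag}(w),\qquad\mu=m/\lambda^2,\qquad M=\Phi W\Phi^\top+\mu I.$$

Let $m'$ be the power of two in $[m,2m)$. Let $\kappa=\Theta(\log n)$ be sufficiently large, and in particular at least $\max\{4,\ln(3n+1)\}$. The next lemma is proved in Section 3.1.

**Lemma 2.6** *In time $\tilde O(mn+m^\omega)$ one can compute $w$ and $B\in\Re^{m'\times m}$ such that, with high probability, $B^\top B=M^{-1}$ and the following hold for $A=B\Phi$:*

- *(P1) $\sum_jw_j\le12m$.*
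- *(P2) Every column of $A$ has norm at most 1, and every entry has magnitude at most $\sqrt{\kappa/m'}$.*
- *(P3) $AA^\top\preceq(n/m)I$.*

This is the entire preprocessing, and we assume from now on that it succeeded. The matrix $A$ is never formed. Since $M\succeq\mu I$,

$$\|Bv\|\le\lambda\|v\|/\sqrt m. \tag{5}$$

Define $\mathrm{Repair}(x)=x+W\Phi^\top M^{-1}(y-\Phi x)$, which takes time $O(mn)$. It satisfies

$$F(\mathrm{Repair}(x))\le\|x\|_1+\sqrt{13m}\,\|B(y-\Phi x)\|. \tag{6}$$

To see this, let $v=M^{-1}(y-\Phi x)$. The residual after the repair is $\mu v$. By Cauchy–Schwarz and (P1),

$$\sum_jw_j|\langle\phi_j,v\rangle|+\lambda\mu\|v\|\le\sqrt{13m}\,\sqrt{v^\top Mv}=\sqrt{13m}\,\|B(y-\Phi x)\|.$$

**The iteration.** Algorithm 1 alternates a randomized descent step with hard thresholding, and halves the search radius each time.

> **Algorithm 1** `PreSS`$(\gamma,\lambda,L)$
>
> If $y=0$, return $0$.
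>
> Set $\epsilon=\gamma/8$, $\ \bar x=\mathrm{Repair}(0)$, $\ x^0=0$, $\ R_0=500F(\bar x)/\epsilon$, $\ k=L+\lceil\log_2(4000\sqrt m/\gamma)\rceil$.
>
> **for** $i=0,\dots,k-1$ **do**
>
> $\qquad\hat x^i\leftarrow\mathrm{Step}(x^i,R_i,\epsilon),\qquad x^{i+1}\leftarrow H_m(\hat x^i),\qquad R_{i+1}\leftarrow R_i/2.$
>
> Return the vector with the least $F$ among $\bar x,\hat x^0,\dots,\hat x^{k-1}$.

The procedure $\mathrm{Step}(x^\circ,R,\epsilon)$ takes an $m$-sparse center $x^\circ$ and averages a sequence of *moves*. A move $\alpha$ has a direction $d_\alpha$, a usage $u_\alpha$ and a cost $c_\alpha$. There are at most $3n+1$ triples $(d_\alpha,u_\alpha,c_\alpha)$:

- the *null* move $(0,0,0)$;
- the *growing* moves $(\pm\mathbf 1_j,\,0,\,1)$, for all $j$;
- the *shrinking* moves $(-\mathrm{sign}(x^\circ_j)\mathbf 1_j,\,\mathbf 1_j,\,-1)$, for $x^\circ_j\ne0$.

The parameters are

$$T=\lceil(4800\kappa/\epsilon)^2m\rceil,\quad G=400\kappa\sqrt T,\quad V=\frac G{40\sqrt m},\quad\eta=\frac1{G\sqrt T},\quad b=\frac{B(y-\Phi x^\circ)}R.$$

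In Algorithm 2, the vector $r_t$ accumulates the residual, and $q_t$ records shrinking beyond zero. Absolute values and positive parts of vectors are taken entrywise.

> **Algorithm 2** One run of $\mathrm{Step}(x^\circ,R,\epsilon)$
>
> Set $r_0=0$ and $q_0=0$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Draw $\alpha_t$ from the distribution $p_t(\alpha)\propto\exp\big(-\eta\sum_{k<t}\hat\ell_k(\alpha)\big)$.
> 2. Independently draw $i$ uniformly from $\{1,\dots,m'\}$. Set $\hat r_t=m'\,r_{t-1}(i)\,\mathbf 1_i$.
> 3. Define $\hat\ell_t(\alpha)=\langle\hat r_t,Ad_\alpha\rangle+\langle q_{t-1},u_\alpha\rangle+Vc_\alpha$.
> 4. Set $r_t=r_{t-1}+Ad_{\alpha_t}-b$ and $q_t=(q_{t-1}+u_{\alpha_t}-|x^\circ|/R)_+$.
>
> Return $\mathrm{Repair}\big(x^\circ+\frac RT\sum_{t\le T}d_{\alpha_t}\big)$.

Section 3.2 shows how to simulate a run in time $\tilde O(mn/\epsilon^2)$. The procedure Step makes logarithmically many independent simulated runs and returns the output with the least $F$.

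### 2.1. Proof of Theorem 2.1

The central part of the analysis is the following lemma. The parameter $N$ accounts for noise and is zero in Theorem 2.1.

**Lemma 2.7** *Let $x^\circ$ be $m$-sparse, $R>0$ and $\epsilon\in(0,1]$. Suppose that $x^*$ and $N\in[0,\epsilon R/500]$ satisfy*

$$\|x^*-x^\circ\|_1\le R,\qquad\lambda\|y-\Phi x^*\|\le N,\qquad\inf_xF(x)\ge\|x^*\|_1-N.$$

*Then, with probability at least $9/10$, Algorithm 2 has $\|(r_t,q_t)\|\le G$ for all $t\le T$ and its output $x$ satisfies $F(x)\le\|x^*\|_1+\epsilon R$.*

**Proof.** Let $\zeta_t=(r_t,q_t)$. Let $\tau$ be the first $t$ with $\|\zeta_t\|>G$, or $T$ if there is none. Sums over $t$ below run from $1$ to $\tau$. For these $t$ we have $\|\zeta_{t-1}\|\le G$.

*A comparison distribution.* In each coordinate, split the path from $x^\circ_j$ to $x^*_j$ into its part towards zero and its part away from zero. Assign their lengths, divided by $R$, as probabilities to the corresponding shrinking and growing moves. Assign the remaining probability to the null move. The resulting distribution $\pi$ has means

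$$\bar d=\frac{x^*-x^\circ}R,\qquad0\le\bar u\le\frac{|x^\circ|}R,\qquad\bar c=\frac{\|x^*\|_1-\|x^\circ\|_1}R.$$

By (5), the number $\beta=\|b-A\bar d\|$ is at most $N/(R\sqrt m)\le1$. In particular $\|b\|\le2$.

*Regret.* Define

$$\ell_t(\alpha)=\langle r_{t-1},Ad_\alpha\rangle+\langle q_{t-1},u_\alpha\rangle+Vc_\alpha.$$

Then $|\ell_t(\alpha)|\le2G$. Given the past, $\hat\ell_t(\alpha)$ has mean $\ell_t(\alpha)$. By (P2), its variance is at most

$$m'\sum_ir_{t-1}(i)^2(Ad_\alpha)_i^2\le\kappa G^2,$$

so its second moment is at most $2\kappa G^2$. Also by (P2), $\eta|\hat\ell_t(\alpha)|\le(\sqrt{\kappa m'}+2)/\sqrt T\le1$.

Applying $e^{-a}\le1-a+a^2$, valid for $|a|\le1$, to the normalizing constant of $p_t$ gives the usual exponential-weights bound

$$\sum_t\langle p_t,\hat\ell_t\rangle\le\min_\alpha\sum_t\hat\ell_t(\alpha)+\frac\kappa\eta+\eta\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle.$$

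Put

$$\Gamma=\sum_t\langle\pi,\hat\ell_t\rangle-\min_\alpha\sum_t\hat\ell_t(\alpha)\ \ge0,$$

$$Y=\sum_t\Big[\ell_t(\alpha_t)-\langle p_t,\ell_t\rangle+\langle p_t-\pi,\ell_t-\hat\ell_t\rangle\Big].$$

Rearranging the bound gives

$$\sum_t\big(\ell_t(\alpha_t)-\langle\pi,\ell_t\rangle\big)+\Gamma\le\frac\kappa\eta+\eta\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle+|Y|.$$

The sum $Y$ is a stopped martingale. Its increments have conditional variance at most $4G^2+4\kappa G^2$, so $\mathbb E|Y|\le2\kappa G\sqrt T$. The right side above is therefore non-negative with expectation at most $5\kappa G\sqrt T=G^2/80$. By Markov's inequality, with probability at least $9/10$,

$$\sum_t\big(\ell_t(\alpha_t)-\langle\pi,\ell_t\rangle\big)+\Gamma\le G^2/8. \tag{7}$$

We assume (7) for the rest of the proof.

*Drift.* Since $\|Ad_{\alpha_t}-b\|\le3$,

$$\tfrac12\|r_t\|^2-\tfrac12\|r_{t-1}\|^2\le\langle r_{t-1},Ad_{\alpha_t}-A\bar d\rangle+G\beta+\tfrac92.$$

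Entrywise, $0\le q_t\le|q_{t-1}+u_{\alpha_t}-\bar u|$. Also $\|u_{\alpha_t}-\bar u\|^2\le2$. Hence

$$\tfrac12\|q_t\|^2-\tfrac12\|q_{t-1}\|^2\le\langle q_{t-1},u_{\alpha_t}-\bar u\rangle+1.$$

Add these two inequalities, sum over $t$, and use (7) and $6T\le G^2/8$. We get

$$\tfrac12\|\zeta_\tau\|^2+V\sum_t(c_{\alpha_t}-\bar c)+\Gamma\le G^2/4+\tau G\beta. \tag{8}$$

*The average at time $\tau$.* Let $\tilde x=x^\circ+\frac R\tau\sum_td_{\alpha_t}$ and $x=\mathrm{Repair}(\tilde x)$. Suppose coordinate $j$ is shrunk $n_j$ times. The update of $q_t$ gives $q_\tau(j)\ge n_j-\tau|x_j^\circ|/R$. Using $|a|=a+2(-a)_+$, we obtain

$$\Big||x^\circ_j|-\frac{Rn_j}\tau\Big|\le|x^\circ_j|-\frac{Rn_j}\tau+\frac{2R}\tau q_\tau(j).$$

Each growing move adds at most $R/\tau$ to the $\ell_1$ norm. Therefore

$$\|\tilde x\|_1\le\|x^\circ\|_1+\frac R\tau\Big(\sum_tc_{\alpha_t}+2\|q_\tau\|_1\Big).$$

The vector $q_\tau$ vanishes outside the support of $x^\circ$, so $\|q_\tau\|_1\le\sqrt m\|q_\tau\|$. Moreover $B(\Phi\tilde x-y)=Rr_\tau/\tau$. By (6), Cauchy–Schwarz and the formula for $\bar c$,

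$$F(x)-\|x^*\|_1\le\frac R\tau\Big(\sum_t(c_{\alpha_t}-\bar c)+5\sqrt m\,\|\zeta_\tau\|\Big). \tag{9}$$

Write $a=\|\zeta_\tau\|/G$. Substituting (8) into (9) yields

$$F(x)-\|x^*\|_1+\frac{R\Gamma}{\tau V}\le\frac{RG\sqrt m}\tau\,(10+5a-20a^2)+40N. \tag{10}$$

Our choice of $T$ ensures that $\epsilon/13\le G\sqrt m/T\le\epsilon/12$. If $a>1$, the right side of (10) is at most $-5\epsilon R/13+40N<-N$. This contradicts the assumed lower bound on $F$.

Hence $a\le1$. It follows that $\tau=T$ and that $x$ is the output of the run. Since $10+5a-20a^2\le11$,

$$F(x)-\|x^*\|_1+\frac{R\Gamma}{TV}\le\frac{11}{12}\epsilon R+40N\le\epsilon R. \tag{11}$$

As $\Gamma\ge0$, the lemma follows. ∎

By Lemma 3.1 below, a simulated run attains (11) with probability at least $3/4$. So, under the hypotheses of Lemma 2.7, Step returns $x$ with $F(x)\le\|x^*\|_1+\epsilon R$ with high probability, in time $\tilde O(mn/\epsilon^2)$. We use enough repetitions for a union bound over all calls.

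**Lemma 2.8** *Suppose that $\lambda\|y-\Phi x^*\|\le N$, that $\sigma_m(x^*)\le N$, and that*

$$\gamma\|x-x^*\|_1\le F(x)-\|x^*\|_1+N\qquad\text{for all }x. \tag{12}$$

*Then Algorithm 1 runs in time $\tilde O(mnL/\gamma^2)$. With high probability its output is within $\ell_1$-distance $2^{-L}\|x^*\|_1+1001N/\gamma$ of $x^*$.*

**Proof.** The running time is that of $k$ calls to Step. If $F(\bar x)\le N$, then (12) bounds the error of the output by $2N/\gamma$. So assume that $F(\bar x)>N$.

Call round $i$ *valid* if $\|x^i-x^*\|_1\le R_i$ and $N\le\epsilon R_i/500$. Round 0 is valid, because (12) gives $\|x^*\|_1\le F(\bar x)+N\le R_0$.

In a valid round Lemma 2.7 applies, so $F(\hat x^i)\le\|x^*\|_1+\epsilon R_i$. By (12), both $\hat x^i$ and the final output are within distance

$$(\epsilon R_i+N)/\gamma\le R_i/7 \tag{13}$$

of $x^*$. Since $\sigma_m(\hat x^i)\le\|\hat x^i-x^*\|_1+N$,

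$$\|x^{i+1}-x^*\|_1\le2R_i/7+N\le R_{i+1}.$$

The rounds therefore remain valid until we reach $i=k-1$ or an $i$ with $\epsilon R_i<1000N$. In the second case, the left side of (13) is at most $1001N/\gamma$.

For the first case, note that (5), (6) and (P2) give $F(\bar x)\le4(\sqrt m\|x^*\|_1+N)$. Hence

$$\epsilon R_{k-1}/\gamma=1000\cdot2^{-k}F(\bar x)/\gamma\le2^{-L}(\|x^*\|_1+N),$$

and the claim again follows from (13). ∎

Now let $\lambda=\infty$ and $N=0$. Then (12) is the definition of the margin, and $\sigma_m(x^*)=0$. This proves Theorem 2.1.

### 2.2. Proof of Theorem 2.3

Let $S$ index the $s$ largest entries of $x^*$, let $v=x-x^*$, and let $\gamma=(1-\rho)/(1+\rho)$. The triangle inequality gives

$$\begin{aligned}\|x\|_1-\|x^*\|_1+2\sigma_s(x^*)&\ge\|v_{S^c}\|_1-\|v_S\|_1\\&=\gamma\|v\|_1+\frac2{1+\rho}\big(\rho\|v_{S^c}\|_1-\|v_S\|_1\big).\end{aligned} \tag{14}$$

Under (3), the last term is non-negative for $v\in\ker\Phi$, which proves Corollary 2.2. Under (4), it is at least

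$$-2D\|\Phi v\|\ge-\lambda\|y-\Phi x\|-\lambda\|e\|.$$

The hypotheses of Lemma 2.8 therefore hold with $N=2\sigma_s(x^*)+\lambda\|e\|$, and the theorem follows.

### 2.3. Proof of Theorem 2.4

Let $x^*$ be any solution of (2). Take $\lambda=\infty$, $N=0$ and $x^\circ=0$. Then Lemma 2.7 applies for every $R\ge\|x^*\|_1$.

Start with $R=\|\mathrm{Repair}(0)\|_1$, which lies between $\|x^*\|_1$ and $4\sqrt m\|x^*\|_1$. Repeatedly replace $R$ by the $\ell_1$ norm of $\mathrm{Step}(0,R,1/2)$. The new value lies between $\|x^*\|_1$ and $\|x^*\|_1+R/2$. After $O(\log(2m))$ calls we have $R\le3\|x^*\|_1$.

Now consider a run with accuracy $\epsilon'=\epsilon/6$ that satisfies (11). Put

$$z'=-\frac1{TV}B^\top\sum_{t\le T}\hat r_t,\qquad\nu=\max\{1,\|\Phi^\top z'\|_\infty\},\qquad z=z'/\nu.$$

There are no shrinking moves, so $\sum_t\hat\ell_t(\alpha)=TV(c_\alpha-\langle\Phi^\top z',d_\alpha\rangle)$. Consequently

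$$\frac{R\Gamma}{TV}=\|x^*\|_1-\langle y,z'\rangle+R(\nu-1).$$

Inequality (11) gives $\|x\|_1-\epsilon'R\le\|x^*\|_1\le R$. It also gives

$$\langle y,z'\rangle\ge\|x\|_1-\epsilon'R+R(\nu-1)\ge\nu(\|x\|_1-\epsilon'R).$$

Thus $\langle y,z\rangle\ge(1-\epsilon/2)\|x\|_1\ge\|x\|_1/(1+\epsilon)$. Every completed run has $\Phi x=y$ and $\|\Phi^\top z\|_\infty\le1$. We repeat the run and keep the best $x$ and the best $z$, which proves the theorem.

For Corollary 2.5, take $\Phi=[X\ g]^\top$ and $y=\mathbf 1_{d+1}$. The maximum of $\langle y,z\rangle$ subject to $\|\Phi^\top z\|_\infty\le1$ equals $1/\min_\xi\|X\xi-g\|_\infty$. By weak duality, the computed $z$ attains this maximum within a factor $1+\epsilon$. We return $\xi=-(z_1,\dots,z_d)/z_{d+1}$.

## 3. Implementation

It remains to construct the preconditioner and to carry out an iteration of Algorithm 2 in amortized time $\tilde O(n)$.

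### 3.1. Proof of Lemma 2.6

Write $M(w)=\Phi W\Phi^\top$ and $h_j(w)=\phi_j^\top M(w)^{-1}\phi_j$. For positive $w$, the *leverage scores* $w_jh_j(w)$ lie in $(0,1]$ and sum to $m$. We use three known facts.

1. All leverage scores can be estimated within any fixed relative error, with high probability, in time $\tilde O(mn+m^\omega)$ (Drineas et al., 2012; Cohen et al., 2015).
2. A positive definite $m\times m$ matrix can be factored and inverted in time $O(m^\omega)$ (Bunch & Hopcroft, 1974).
3. Consider $J$ independent positive semidefinite $m\times m$ matrices, each with mean $I$ and norm at most $a$. Their average is $\succeq I/2$ except with probability $me^{-J/(8a)}$ (Tropp, 2012).

Start from $w_j^{(1)}=m/n$. Using fact 1, choose $w_j^{(i+1)}$ between $w_j^{(i)}h_j(w^{(i)})$ and twice this value, for $i=1,\dots,k$, where $k=\lceil\log_2(2n)\rceil$. Each $w^{(i)}$ has total weight at most $2m$, and

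$$\prod_{i\le k}h_j(w^{(i)})\le w_j^{(k+1)}/w_j^{(1)}\le2n\le2^k.$$

Let $\bar w$ be the average of $w^{(1)},\dots,w^{(k)}$. The function

$$1/h_j(w)=\min\{v^\top M(w)v:\langle\phi_j,v\rangle=1\}$$

is concave in $w$. The inequality of arithmetic and geometric means therefore gives $h_j(\bar w)\le2$.

Put $w'_j=\bar w_j+m/n$ and $\Omega=\sum_jw'_j\le3m$. Then

$$h_j(w')\le2,\qquad M(w')\succeq(m/n)\Phi\Phi^\top.$$

Draw $J=O(m\log n)$ indices independently with probabilities $w'_j/\Omega$. Define $w$ by giving each draw weight $4\Omega/J$. The sampled matrices $\Omega\,M(w')^{-1/2}\phi_j\phi_j^\top M(w')^{-1/2}$ have mean $I$ and norm at most $6m$. By fact 3, $M(w)\succeq2M(w')$ with high probability. Hence $M=M(w)+\mu I$ satisfies

$$\sum_jw_j\le12m,\qquad\phi_j^\top M^{-1}\phi_j\le1,\qquad\Phi\Phi^\top\preceq(n/m)M.$$

Since $w$ has $\tilde O(m)$ non-zero entries, we can form $M$ in time $\tilde O(m^\omega)$. By fact 2, we can find $B_0$ with $B_0^\top B_0=M^{-1}$ in the same time.

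To obtain $B$, pad $B_0$ with zero rows to height $m'$, multiply the rows by independent random signs, and apply the orthogonal Walsh–Hadamard transform, as in Ailon and Chazelle (2009). This takes time $\tilde O(m^2)$ and preserves $B^\top B=M^{-1}$.

The columns of $A$ have norm at most 1. By Hoeffding's inequality, each entry exceeds $\sqrt{\kappa/m'}$ in magnitude with probability at most $2e^{-\kappa/2}$. A union bound gives (P2). Finally, $BMB^\top$ is an orthogonal projection, so $AA^\top\preceq(n/m)BMB^\top\preceq(n/m)I$. ∎

If $\Phi$ has orthonormal rows and columns of equal norm, we can take $w_j=m/n$. Then $M$ is a multiple of the identity, and the $m^\omega$ term disappears.

### 3.2. Simulating Algorithm 2

**Lemma 3.1** *A run of Algorithm 2 can be simulated in time $\tilde O(mn/\epsilon^2)$ so that, under the hypotheses of Lemma 2.7, it finishes and satisfies (11) with probability at least $3/4$.*

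**Proof.** We store the residual before preconditioning,

$$g_t=\sum_{k\le t}\big(\Phi d_{\alpha_k}-(y-\Phi x^\circ)/R\big),\qquad\text{so that}\quad r_t=Bg_t.$$

Updating $g_t$ reads one column of $\Phi$. Computing one entry of $r_t$, and hence $\hat r_{t+1}$, reads one row of $B$. We also store $q_t$ and

$$Z_t=\eta\sum_{k\le t}\hat r_k,\qquad z_t=B^\top Z_t,\qquad Q_t=\sum_{k\le t}q_{k-1}.$$

Each $\hat r_k$ has at most one non-zero entry, so all these updates take time $O(n)$. Now $p_{t+1}(\alpha)\propto e^{-E_t(\alpha)}$, where

$$E_t(\alpha)=\langle\Phi^\top z_t,d_\alpha\rangle+\eta\langle Q_t,u_\alpha\rangle+\eta tVc_\alpha.$$

Any single value $E_t(\alpha)$ can be computed exactly in time $O(m)$.

*Sampling.* Suppose we know every entry of $\Phi^\top z_t$ within an additive error of 1. This gives estimates $\tilde E_t(\alpha)$ with the same error. Propose $\alpha$ with probability proportional to $e^{-\tilde E_t(\alpha)}$, and accept it with probability $\min\{1,e^{\tilde E_t(\alpha)-E_t(\alpha)-1}\}$. The accepted move has exactly the distribution $p_{t+1}$. The expected number of proposals is at most $e^2$, so the expected time is $O(n)$.

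*Sketches.* A CountSketch with $K$ rows is a matrix $P\in\Re^{K\times n}$ whose columns are independent random signed basis vectors (Charikar et al., 2004). For a fixed $v$,

$$\mathbb E\big((P^\top Pv)_j-v_j\big)^2\le\|v\|^2/K.$$

The median of $O(\log(nT))$ independent copies therefore estimates $v_j$ within $2\|v\|/\sqrt K$, except with probability $1/(100nT)$.

At the start of the run, draw such a family for each power of two $K<n$, and store the products $P\Phi^\top$. This takes time $\tilde O(mn)$. Afterwards, for any $z$, we can estimate all entries of $\Phi^\top z$ in time $\tilde O(Km+n)$. When a value $K\ge n$ is requested, we compute $\Phi^\top z$ exactly.

Let $\Lambda=1+\lfloor\log_2T\rfloor$, and let $l(t)$ be the largest power of two dividing $t$. Put $\Delta_t=Z_t-Z_{t-l(t)}$. To estimate $\Phi^\top z_t$, take the stored estimate at time $t-l(t)$ and add an estimate of

$$\Phi^\top(z_t-z_{t-l(t)})=A^\top\Delta_t.$$

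By (P3), this vector has squared norm at most $(n/m)\|\Delta_t\|^2$. We use the least power of two

$$K\ge\max\{1,\ 4\Lambda^2(n/m)\|\Delta_t\|^2\}.$$

The new error is then at most $1/\Lambda$ in each entry. At most $\Lambda$ such errors accumulate, so the total error is at most 1. The work at time $t$ is $\tilde O(n(1+\|\Delta_t\|^2))$.

*Total work.* Let $\tau$ be as in Lemma 2.7. For $k\le\tau$, the vector $\hat r_k$ has conditional mean $r_{k-1}$, of norm at most $G$, and conditional second moment at most $m'G^2$. Split $\Delta_t$ into the sum of these means and a martingale. With $l=l(t)$, and using $m',l\le T$,

$$\mathbb E\big[\|\Delta_t\|^2;\ t\le\tau\big]\le2\eta^2G^2(l^2+lm')=\frac{2(l^2+lm')}T\le4l.$$

Since $\sum_{t\le T}l(t)\le\Lambda T$, the expected work up to time $\tau$, counted while the estimates are accurate, is $\tilde O(nT)$. We abort the run if it exceeds ten times this bound. An aborted run returns $\mathrm{Repair}(x^\circ)$.

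*Dependence on the sketches.* Generate the exact process of Algorithm 2 independently of the sketches. Along its trajectory, all $nT$ estimates are accurate with probability at least $99/100$. As long as they are accurate, rejection sampling has exactly the required conditional distribution. The simulation can therefore be coupled to follow this same trajectory.

Inequality (7) fails with probability at most $1/10$, and when it holds we have $\tau=T$. The work bound is exceeded with probability at most $1/10$. The simulation thus finishes and satisfies (11) with probability at least $1-\frac1{100}-\frac1{10}-\frac1{10}>\frac34$. ∎

## 4. Conclusions

We have shown that every signal which $\ell_1$-minimization recovers with a fixed margin can be recovered in near-linear time, after a one-time computation of cost $\tilde O(mn+m^\omega)$. In this sense near-linear time recovery needs only the null space property with a fixed constant, and no form of RIP.

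The results have three limitations. The running time grows as $1/\gamma^2$, so interior point methods remain faster for very small margins. The bounds are for dense matrices and do not exploit sparsity or fast transforms. Finally, the analysis assumes exact arithmetic and has large constants, and we report no experiments. Whether the time per signal can remain near-linear with only a logarithmic dependence on the margin is left open.

## References

Adil, D., Jiang, S., & Kyng, R. (2025). Acceleration meets inverse maintenance: Faster $\ell_\infty$-regression. *ICALP*.

Ailon, N., & Chazelle, B. (2009). The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, *39*.

Bunch, J. R., & Hopcroft, J. E. (1974). Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, *28*.

Cai, T. T., & Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, *60*.

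Carmon, Y., Jambulapati, A., Jin, Y., & Sidford, A. (2024). A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*.

Charikar, M., Chen, K., & Farach-Colton, M. (2004). Finding frequent items in data streams. *Theoretical Computer Science*, *312*.

Chen, S. S., Donoho, D. L., & Saunders, M. A. (2001). Atomic decomposition by basis pursuit. *SIAM Review*, *43*.

Clarkson, K. L., Hazan, E., & Woodruff, D. P. (2012). Sublinear optimization for machine learning. *Journal of the ACM*, *59*.

Cohen, M. B., Cousins, B., Lee, Y. T., & Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid. *COLT*.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., & Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Cohen, M. B., Lee, Y. T., & Song, Z. (2019). Solving linear programs in the current matrix multiplication time. *STOC*.

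Colbrook, M. J. (2022). WARPd: A linearly convergent first-order primal-dual algorithm for inverse problems with approximate sharpness conditions. *SIAM Journal on Imaging Sciences*, *15*.

Drineas, P., Magdon-Ismail, M., Mahoney, M. W., & Woodruff, D. P. (2012). Fast approximation of matrix coherence and statistical leverage. *Journal of Machine Learning Research*, *13*.

Foucart, S., & Rauhut, H. (2013). *A mathematical introduction to compressive sensing*. Birkhäuser.

Garg, R., & Khandekar, R. (2009). Gradient descent with sparsification: An iterative algorithm for sparse recovery with restricted isometry property. *ICML*.

Grigoriadis, M. D., & Khachiyan, L. G. (1995). A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, *18*.

Kelner, J. A., Li, J., Liu, A., Sidford, A., & Tian, K. (2023). Semi-random sparse recovery in nearly-linear time. *COLT*.

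Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, *24*.

Neely, M. J. (2010). *Stochastic network optimization with application to communication and queueing systems*. Morgan & Claypool.

Roulet, V., Boumal, N., & d'Aspremont, A. (2020). Computational complexity versus statistical performance on sparse recovery problems. *Information and Inference*, *9*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*.

van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z., & Wang, D. (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*.

van den Brand, J., Lee, Y. T., Sidford, A., & Song, Z. (2020). Solving tall dense linear programs in nearly linear time. *STOC*.
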